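\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}

\title{Almost-global deadlock-free critic learning on compact safe sets via a viscous safety-embedded Bellman error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Safety-embedded critic learning inserts a control barrier constraint into the Hamilton--Jacobi--Bellman (HJB) equation and fits a critic by least squares. Its existing analysis assumes a differentiable value function and a rank condition on the regressors. We show that both assumptions can be removed, and deadlock excluded almost everywhere, by adding small Laplacian and discount terms to a suitably truncated Bellman error. We consider smooth control-affine systems with unconstrained inputs, a compact safe set defined by one strictly feasible barrier constraint, and finite optimal cost. The parameters are known or supplied by a convergent estimate. For any complete basis, with sufficiently many basis functions and equidistributed extrapolation points, the rank condition holds automatically and the critic becomes accurate from every initial weight. The Lagrange-multiplier controller of the smoothed critic is safe, subject to an initial margin for the estimation error. For each given estimate signal, it steers almost every such initial state to a prescribed ball about the origin. Apart from the learning transient, the cost of doing so is nearly optimal outside a set whose volume is exponentially small in the inverse viscosity. The main step is a rigidity theorem showing that a non-negligible Bellman error forces the deterministic closed loop to expand volume, up to a total derivative, even for underactuated systems. With a positive barrier margin, a sampled variant removes the exceptional set. The design thresholds are not explicit.
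\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller that operates among obstacles has to stay safe, reach its target, and do so at low cost. Control barrier functions (CBFs) \cite{ames} provide the first property. They can destroy the second, because a CBF filter may create attracting equilibria away from the target \cite{reis}. This is known as deadlock or local trapping. Recent learned filters remove such equilibria in numerical examples \cite{chen} or come with conditional performance bounds \cite{autenrieb}.

A natural remedy is to place the barrier constraint inside the HJB equation, so that the value function anticipates the obstacle \cite{almubarak,bandy}. Shangguan, Yang, Li, Xiao and Guan \cite{source} develop this idea for uncertain systems. They combine a robust CBF (RCBF), a closed-form Lagrange multiplier, a single critic trained on the squared Bellman error, and self-triggered updates. As is usual in adaptive dynamic programming \cite{vamvoudakis,kamalapurkar}, their analysis presumes a differentiable value function and a rank condition that depends on the evolving weights. In later work \cite{followup} they observe that escape from trapping under an HJB embedding depends on what the critic actually learns, and they add a tangential excitation to mitigate the problem.

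Two difficulties stand in the way of a guarantee. First, a small mean-square Bellman error does not identify the value function \cite{munos,you,jimenez}, and a stationary point of the loss need not have a small error \cite{esteve2}. Second, the value function typically has a crease behind an obstacle. A smooth critic must round off this crease. In the rounded layer the Bellman error is of order one, so the critic is not a Lyapunov function there. The closest general result that we know is due to Kunisch and V\'asquez-Varas \cite{kunisch}. Given a sufficiently regular value function and a Lyapunov-type hypothesis, they construct smooth feedbacks whose costs over growing finite horizons converge in $L^p$. Such convergence still allows each feedback to trap a set of positive measure.

We resolve both difficulties for smooth systems with unconstrained inputs, a compact safe set with one strictly feasible barrier constraint, and finite optimal cost. We assume no regularity of the value function, no full actuation and no initial admissible policy. There are three contributions.
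\begin{enumerate}
\item For the RCBF-constrained HJB equation with small viscosity $h$ and small discount, we prove that the \emph{deterministic} closed-loop field $\hat f$ satisfies
\[
l+\nabla\Psi\cdot\hat f\le\eta+\kappa h\dv\hat f
\]
almost everywhere in the safe set outside a target ball (Theorem \ref{t:volume}). Here $l$ is the running cost, $\Psi$ is close to the viscous value function, and $\eta$ is arbitrarily small. A trajectory can therefore waste cost only by expanding volume, and a compact safe set has little volume to offer.
\item With the corresponding viscous Bellman error, enough elements of any complete basis, and enough equidistributed points, the rank condition holds for all weights. If the parameter estimate converges, least-squares learning reaches any prescribed accuracy from every initialization (Theorem \ref{t:learn}).
\item Our main result combines the two (Theorem \ref{t:main}). For a fixed finite design and a given convergent estimate signal, all initial states with the RCBF margin remain safe and almost all of them reach the target ball. The excess cost, beyond that of the learning transient, has an exponential tail. With a positive barrier margin and short sampling intervals, a sampled variant works from every such initial state (Theorem \ref{t:sampled}).
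\end{enumerate}

Several tools are classical: vanishing viscosity \cite{crandall}, Bernstein's gradient method \cite{gt}, constant-rank arguments \cite{caffarelli}, and projection methods for compact perturbations of the identity \cite{kras}. The use of a divergence inequality to prove almost-global convergence is due to Rantzer \cite{rantzer}. The new point is that the viscous HJB equation supplies such an inequality, although its diffusion acts in directions that the control cannot reach. The benefit of numerical diffusion for the critical points of finite-difference least-squares losses was shown in \cite{esteve1}. The sampled variant uses the proximal aiming of \cite{clss}.

\textbf{Notations.} $|\cdot|$ is the Euclidean norm, $a^+=\max\{a,0\}$, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. Gradients are columns, and the subscripts $x,p$ denote partial derivatives. $W^{k,q}$ is the Sobolev space, $\vol$ is Lebesgue measure, and $\varphi_\varrho$ is a standard nonnegative mollifier supported in $\mathcal B_\varrho$. The positive constants $c,C$ may change from line to line.

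\section{Preliminaries and problem formulations}
Consider the system
\begin{equation}\label{sys}
\dot x=\omega(x)\theta+\rho(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $\theta$ belongs to a compact set $\Theta$. The safe set is $\D=\{x:s(x)\ge0\}$, with $s(0)>0$. The functions $\omega,\rho,s$ are smooth.

\subsection{Safety via robust control barrier functions}
For a parameter value $\vartheta\in\Theta$, the RCBF constraint is $\nu\ge0$, where
\[
\nu(x,\vartheta,u)=\nabla s\cdot(\omega\vartheta+\rho u)+\alpha s-\varpi|\omega^\top\nabla s|^2-\varpi_0 .
\]
Here $\alpha,\varpi>0$ and $\varpi_0\ge0$. The case $\varpi_0=0$ is the constraint of \cite{source}. A positive $\varpi_0$ is needed only in Section \ref{s:sampled}.

\begin{assumption}\label{a:cbf}
The set $\D$ is compact. For $x\in\D$ and $\vartheta\in\Theta$, if $\rho(x)^\top\nabla s(x)=0$ then $\nu(x,\vartheta,0)>0$.
\end{assumption}

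\begin{assumption}\label{a:id}
The estimate $\hat\theta:[0,\infty)\to\Theta$ is piecewise continuous, converges to $\theta$, and satisfies
$s_0:=\frac1{4\varpi}\int_0^\infty e^{\alpha t}|\hat\theta-\theta|^2dt<\infty$.
\end{assumption}

We write $\D_{\rm in}=\{s\ge s_0\}$. If $\theta$ is known, we take $\hat\theta\equiv\theta$ and $\D_{\rm in}=\D$, and $\varpi=0$ is also allowed. The next lemma is an integrated form of \cite[Theorem 1]{source}.

\begin{lemma}\label{l:safe}
Under Assumption \ref{a:id}, a trajectory with $x(0)\in\D_{\rm in}$ and $\nu(x,\hat\theta,u)\ge-\varpi_0$ for almost all $t$ remains in $\D$.
\end{lemma}
\begin{proof}
We have
\[
\dot s+\alpha s\ge\varpi|\omega^\top\nabla s|^2-|\omega^\top\nabla s||\hat\theta-\theta|\ge-|\hat\theta-\theta|^2/(4\varpi).
\]
Multiply by $e^{\alpha t}$ and integrate.
\end{proof}

\subsection{Constrained optimal control problem}
Let $l(x,u)=x^\top Qx+\frac12u^\top Ru$ with $Q,R\succ0$, and put $\J_t=\int_0^tl$. The safety-embedded value function $V^*(x)$ is the infimum of $\J_\infty$ over trajectories from $x$ that satisfy $\nu(x(t),\theta,u(t))\ge0$ almost everywhere.

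\begin{assumption}\label{a:finite}
$V^*(x)<\infty$ for every $x\in\D$.
\end{assumption}

Fix $r>0$ with $\mathcal B_r\subset\operatorname{int}\D$. Put $\D_r=\{x\in\D:|x|\ge r\}$, and let $T\in[0,\infty]$ be the first time at which the state belongs to $\mathcal B_r$.

\begin{problem}
Given $\varepsilon>0$, learn a critic from arbitrary initial weights so that its multiplier controller is safe, $T$ is finite, and $\J_T\le V^*(x(0))+\varepsilon$, for as many initial states as possible.
\end{problem}

Put
\[
a=\nu(x,\vartheta,0),\qquad G=\rho R^{-1}\rho^\top,\qquad k=G\nabla s,\qquad R_s=\nabla s^\top G\nabla s .
\]
By Assumption \ref{a:cbf}, there is a compact neighborhood $\mathcal X$ of $\D$ such that
\begin{equation}\label{feas}
|\rho^\top\nabla s|+a^+\ge c\quad\text{on }\mathcal X\times\Theta .
\end{equation}
For $x\in\mathcal X$, define $H(x,p,\vartheta)=\min\{l+p\cdot(\omega\vartheta+\rho u):\nu\ge0\}$. As in \cite{almubarak,source}, the minimizer and the minimum are
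\begin{align}
u(x,p,\vartheta)&=R^{-1}\rho^\top(\lambda\nabla s-p),\qquad \lambda=(k\cdot p-a)^+/R_s,\label{kkt}\\
H(x,p,\vartheta)&=x^\top Qx+p\cdot\omega\vartheta-\tfrac12p^\top Gp+\tfrac12R_s\lambda^2,\label{ham}
\end{align}
with $\lambda=0$ if $R_s=0$. By \eqref{feas}, $R_s>0$ wherever $k\cdot p\ge a$. Hence $u$ is locally Lipschitz and $H$ is locally $C^{1,1}$. Moreover, $H$ is concave in $p$ and $H_p=\omega\vartheta+\rho u$.

As a function of $p$, the Hamiltonian equals a quadratic $H_0$ where $k\cdot p\le a$ and a quadratic $H_1$ where $k\cdot p\ge a$. Their Hessians are $-G_0$ and $-G_1$, where
\[
G_0=G,\qquad G_1=G-kk^\top/R_s\succeq0 .
\]

We shall need the bounds
\begin{equation}\label{growth}
|u|\le C(1+|p|),\quad H\le C(1+|p|),\quad |H_x|\le C(1+|p|)(1+|u|^2).
\end{equation}
By \eqref{feas}, there is always a feasible input of norm at most $C$. This gives the second bound. It also gives the first, since $u$ is the $R$-projection of $-R^{-1}\rho^\top p$ onto the feasible set. If $\lambda>0$, then $a=-\nabla s\cdot\rho u$, so $|\rho^\top\nabla s|(1+|u|)\ge c$. By \eqref{kkt}, $\lambda|\rho^\top\nabla s|\le C(1+|p|)$. Thus $\lambda\le C(1+|p|)(1+|u|)$. The third bound follows because $H_x$ is the $x$-derivative of $l+p\cdot(\omega\vartheta+\rho u)-\lambda\nu$ at fixed $(u,\lambda)$.

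\begin{remark}
The ordinary Bellman error $H(x,\nabla\hat V)$ can be small in mean square for a critic that deadlocks. Take $\dot x=u$, $l=x^2+u^2/2$, $s=1-x^2$, $\alpha=1$ and $\varpi_0=0$. Let $\hat V'=-\sqrt2x$ on $(1/4,1/2)$ and $\hat V'=\sqrt2x$ elsewhere. The constraint is inactive and $H(x,\hat V')=0$ almost everywhere. Smoothing the two jumps gives an arbitrarily small mean-square error, yet no trajectory from $x>1/2$ ever passes $1/4$.
\end{remark}

\section{Viscous RCBF-constrained HJB equations}
This section introduces the equation that the critic will learn and shows that its feedback satisfies a volume inequality. Assumptions \ref{a:cbf} and \ref{a:finite} are in force, and we omit the argument $\vartheta$ when it equals $\theta$.

Place $\mathcal X$ in the interior of a cube and identify opposite faces to obtain a torus $\T$. Choose a smooth $\chi:\T\to[0,1]$ that is supported in $\operatorname{int}\mathcal X$, vanishes on $\mathcal B_{r/2}$, and equals $1$ exactly on $\D_r$. Define
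\[
\HH(x,p,\vartheta)=\chi(x)H(x,p,\vartheta)-(1-\chi(x))|p|^2 .
\]
This extension avoids boundary conditions and leaves $H$ unchanged on $\D_r$. For $0<\beta\le1$, consider
\begin{equation}\label{visc}
h\Delta V+\HH(x,\nabla V)=\beta V\quad\text{on }\T,\qquad h=\beta^4 .
\end{equation}
Since $\HH$ is locally $C^{1,1}$, elliptic regularity \cite{gt} shows that any $W^{2,q}$ solution with $q>n$ belongs to $C^3$. Except in Section \ref{s:conv}, the constants $c,C$ do not depend on $\beta$.

\subsection{Estimates uniform in the viscosity}
The Hamiltonian need not be coercive on $\D_r$, because $G$ may be singular. The gradient bound comes instead from the finiteness of the cost.

\begin{thm}\label{t:est}
Under Assumptions \ref{a:cbf} and \ref{a:finite}, there is $M\ge1$ such that, for all small $\beta$, equation \eqref{visc} has a solution $V\in C^3(\T)$ with
\[
0\le V\le M\ \text{ and }\ |\nabla V|\le M\ \text{ on }\T,\qquad V\le V^*+C\beta\ \text{ on }\D .
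\]
\end{thm}
\begin{proof}
We replace $\chi$ by $\tau\chi$, $\tau\in[0,1]$, and keep the notation $\chi$ in Steps 1--3. Let $M\ge1$ be arbitrary for now, and let $V$ be a solution with $|\nabla V|\le M$. We show that $V\le M_0$ and $|\nabla V|\le M_0$ whenever $\beta\le\beta_0(M)$, where $M_0$ is independent of $M$, $\beta$ and $\tau$. Only the constants written $C_M$ depend on $M$. At a minimum point of $V$ we have $\beta V\ge\HH(x,0)\ge0$, so $V\ge0$.

\emph{Step 1: the value controls the gradient.} Put
\[
\ell=\HH-p\cdot\HH_p=\chi\,l(x,u)+(1-\chi)|p|^2 .
\]
Suppose $|p|\ge1$. Since $|x|\ge r/2$ on the support of $\chi$,
\[
\ell\ge c_1\big(1+\chi|u|^2+(1-\chi)|p|^2\big).
\]
We have $\HH_x=\chi H_x+(H+|p|^2)\nabla\chi$ and $|H|\le C|p|(1+|u|)$. Since $\chi$ and $1-\chi$ are nonnegative with bounded second derivatives, $|\nabla\chi|\le C\min\{\sqrt\chi,\sqrt{1-\chi}\}$. Together with \eqref{growth}, this gives $|\HH_x|\le C_1|p|\ell$.

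Now let $p=\nabla V$ and $\mathcal L=h\Delta+\HH_p\cdot\nabla$. Equation \eqref{visc} and its gradient read
\[
\mathcal LV=\beta V-\ell,\qquad \mathcal Lp=\beta p-\HH_x .
\]
Set $K=C_1+1$, and suppose that $Z=\log|p|-KV$ has a positive maximum. At the maximum point, $|p|>1$, $KV\le\log M$ and $\nabla\log|p|=Kp$. Convexity of the norm gives $\mathcal L|p|\ge p\cdot\mathcal Lp/|p|\ge-C_1|p|\ell$. Therefore
\[
0\ge\mathcal LZ\ge-C_1\ell-hK^2|p|^2+K\ell-K\beta V\ge c_1-hK^2M^2-\beta\log M .
\]
This is impossible for small $\beta$. Hence $|\nabla V|\le e^{KV}$, that is, $e^{-KV}$ is $K$-Lipschitz.

\emph{Step 2: comparison with $V^*$.} Let $V^\flat=V*\varphi_{\sqrt h}$. Then $|V^\flat-V|+h|\Delta V^\flat|\le C_M\sqrt h$. Convolve \eqref{visc} with $\varphi_{\sqrt h}$. Using the Lipschitz dependence of $\HH$ on $x$ and Jensen's inequality in $p$, we obtain
\[
\HH(x,\nabla V^\flat)\ge\beta V^\flat-C_M\sqrt h=\beta(V^\flat-C_M\beta).
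\]
On the open set $\mathcal O=\{V^\flat>C_M\beta\}$ it follows that
\begin{equation}\label{sub}
\chi H(x,\nabla V^\flat)>(1-\chi)|\nabla V^\flat|^2 .
\end{equation}
In particular, $\chi>0$ and $H(x,\nabla V^\flat)>0$ on $\mathcal O$. A feasible trajectory of finite cost from $\D$ stays in $\D$ and enters $\mathcal B_{r/2}$, so it cannot remain in $\mathcal O$. While it is in $\mathcal O$, we have $\frac d{dt}V^\flat\ge H-l\ge-l$. Integrating up to the exit time gives $V\le V^*+C_M\beta$ on $\D$, after enlarging $C_M$.

\emph{Step 3: a bound independent of $M$.} For small $\beta$ we have $V\le V^*+1$ on $\D$. By Step 1, each $x\in\D$ is the center of an open ball on which $V\le V^*(x)+2$, with a radius depending only on $K$ and $V^*(x)$. Finitely many of these balls cover $\D$. On their union $\mathcal U$ we get $V\le C_2$, where $\mathcal U$ and $C_2$ are independent of $M$, $\beta$ and $\tau$.

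Outside $\mathcal U$ we have $1-\chi\ge c$. Hence \eqref{sub} and \eqref{growth} give $|\nabla V^\flat|\le C$ on $\mathcal O\setminus\mathcal U$. On the closed set $\overline{\mathcal U}\cup(\T\setminus\mathcal O)$ we have $V^\flat\le C_2+1$ for small $\beta$. Joining any other point to this set by a shortest segment gives $V\le C_3$ on $\T$. By Step 1, we may take $M_0=\max\{C_3,e^{KC_3}\}$.

\emph{Step 4: existence.} Fix $M=M_0+1$ and $\beta\le\beta_0(M)$. Consider the set of $\tau$ for which a solution with $|\nabla V|\le M_0$ exists. It contains $0$, with $V=0$, and it is closed by the $W^{2,q}$ estimate, $q>n$. The linearization $\mathcal L-\beta:W^{2,q}\to L^q$ is invertible by the maximum principle. The implicit function theorem thus gives solutions with $|\nabla V|\le M$ for nearby $\tau$, and Steps 1--3 improve this bound to $M_0$. So the set is also open, and it contains $\tau=1$.
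\end{proof}

From now on, $M$ and $V$ are those of Theorem \ref{t:est}, and constants may depend on $M$.

\subsection{Rigidity of the viscous layers}
Magnifying $V$ by the factor $1/h$ leads to an equation with frozen coefficients. The next lemma says that its solutions cannot be curved only in directions that the closed loop does not see.

\begin{lemma}\label{l:rigid}
Fix $\bar x\in\D_r$ and write $H(p)=H(\bar x,p)$. Let $v\in C^2(\R^n)$ have bounded gradient and solve $\Delta v+H(\nabla v)=0$. Put $p_0=\nabla v(0)$, $B=-\nabla^2v(0)$ and $f=H_p(p_0)$.
\begin{enumerate}
\item[(a)] The function $v$ is concave.
\item[(b)] Let $i=0$, or let $i=1$ and $k\cdot p_0\ge a$. If $f^\top Bf+\tr(G_iB)=0$, then $B=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By interior estimates, $v\in W^{4,q}_{\rm loc}$ for all finite $q$, and its second and third derivatives are bounded on $\R^n$. Thus any sequence of translates $v(\cdot+y_j)-v(y_j)$ has a subsequence converging in $C^2_{\rm loc}$ to another solution with bounded gradient.

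Let $b=H_p(\nabla v)$, which is bounded and Lipschitz. For a vector $e$, write $v_e=e\cdot\nabla v$. Differentiating the equation twice gives, almost everywhere,
\[
\Delta v_{ee}+b\cdot\nabla v_{ee}=-(\partial_eb)\cdot\nabla v_e\ge0 .
\]
The inequality holds because concavity of $H$ gives $(H_p(p)-H_p(p'))\cdot(p-p')\le0$. By the strong maximum principle \cite[Theorem 9.6]{gt}, $v_{ee}$ is constant if it attains its supremum.

For a suitable limit $\tilde v$ of translates, $\tilde v_{ee}$ attains the value $\sup v_{ee}$ and is therefore constant. Since $\nabla\tilde v$ is bounded, the constant is zero. This proves (a). It also shows, for every solution with bounded gradient, that
\begin{equation}\label{rank}
v_{ee}(0)=0\quad\Longrightarrow\quad e\cdot\nabla v\ \text{ is constant on }\R^n .
\end{equation}
Indeed, $v_{ee}$ then vanishes identically, and concavity gives $(\nabla^2v)e\equiv0$.

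Under the hypothesis of (b), positive semidefiniteness gives $Bf=0$ and $BG_i=0$. By \eqref{rank}, both $f\cdot\nabla v$ and $G_i\nabla v$ are constant.

If $i=0$, note from \eqref{kkt} and \eqref{ham} that $H(p)-f\cdot p$ depends on $p$ only through $Gp$. Hence $\Delta v\equiv-H(p_0)$.

If $i=1$, then $H_1(p)=H(p_0)+f\cdot(p-p_0)-\frac12(p-p_0)^\top G_1(p-p_0)$. Hence $H_1(\nabla v)\equiv H(p_0)$. The constraint may still be inactive on part of $\R^n$, so we translate that part away. The function $t\mapsto k\cdot\nabla v(-tk)$ is bounded and nondecreasing. Choose $t_j\to\infty$ along which its derivative tends to zero, and let $\tilde v$ be a limit of the translates with $y_j=-t_jk$. Then $\tilde v_{kk}(0)=0$. By \eqref{rank}, $k\cdot\nabla\tilde v$ is a constant, and this constant is at least $k\cdot p_0\ge a$. Thus $H(\nabla\tilde v)=H_1(\nabla\tilde v)$ everywhere, and $\Delta\tilde v\equiv-H(p_0)$.

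In both cases, a function with bounded gradient has constant Laplacian $-H(p_0)$. The divergence theorem on large balls forces $H(p_0)=0$. Since $\tr B=H(p_0)$ and $B\succeq0$, we obtain $B=0$.
\end{proof}

\subsection{Bellman error and volume expansion}
We call a pair $(g,\vartheta)\in C^1(\T;\R^n)\times\Theta$ \emph{accurate} if $\|g-\nabla V\|_{C^1}\le\beta$ and $|\vartheta-\theta|\le\beta$. Its controller and the resulting Lipschitz closed-loop field are
\[
\hat u(x)=u(x,g(x),\vartheta),\qquad \hat f(x)=\omega(x)\theta+\rho(x)\hat u(x).
\]

\begin{thm}\label{t:volume}
Let Assumptions \ref{a:cbf} and \ref{a:finite} hold, and let $\eta>0$. There is $\kappa\ge1$, independent of $\beta$, such that for all small $\beta$ the function $\Psi=V-\kappa h^2\Delta V$ satisfies $|\Psi-V|\le C\kappa h$, $|\nabla\Psi|\le C\kappa$, and
\begin{equation}\label{key}
l(x,\hat u)+\nabla\Psi\cdot\hat f\le\eta+\kappa h\dv\hat f\quad\text{a.e. on }\D_r
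\end{equation}
for every accurate pair.
\end{thm}
\begin{proof}
For $x\in\T$, the function $v(y)=(V(x+hy)-V(x))/h$ satisfies $|\nabla v|\le M$ and
\begin{equation}\label{blow}
\Delta v+\HH(x+hy,\nabla v)=\beta V(x+hy).
\end{equation}
Interior $W^{2,q}$ and Schauder estimates bound $v$ in $C^{2,1/2}$ on each fixed ball, uniformly in $x$ and $\beta$. In particular, $B(x):=-h\nabla^2V(x)$ is uniformly bounded.

Put $f=\HH_p(x,\nabla V)$. By \eqref{visc}, $\tr B=\HH(x,\nabla V)-\beta V$, so
\[
h\nabla(\tr B)=-Bf+O(h).
\]
Since $\Psi=V+\kappa h\tr B$, the two bounds on $\Psi$ follow.

Let $x\in\D_r$, so that $\HH=H$. Accuracy gives $\hat u=u(x,\nabla V)+O(\beta)$ and $\hat f=f+O(\beta)$. Hence
\[
l(x,\hat u)+\nabla V\cdot\hat f=\tr B+O(\beta),\qquad h\nabla(\tr B)\cdot\hat f=-f^\top Bf+O(\beta).
\]
Set $i=1$ if $k\cdot g(x)>a(x,\vartheta)$, and $i=0$ otherwise. If $i=1$, then $R_s\ge c$ by \eqref{feas}, and near $x$ we have $\hat f=\omega\theta-G_1g-ka/R_s$. On the set where $i=0$, the Lipschitz field $\hat f-(\omega\theta-G_0g)$ vanishes, so its derivative vanishes almost everywhere on that set. In both cases,
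\[
h\dv\hat f=\tr(G_iB)+O(h)\quad\text{a.e.}
\]
With $S=f^\top Bf+\tr(G_iB)$, we have shown that
\begin{equation}\label{ident}
l+\nabla\Psi\cdot\hat f-\kappa h\dv\hat f=\tr B-\kappa S+O(\kappa\beta)\quad\text{a.e. on }\D_r .
\end{equation}

Take any sequence $\beta_j\to0$, with points $x_j\in\D_r$ and accurate pairs. Along a subsequence, $x_j\to\bar x$, the index $i$ is constant, and the functions in \eqref{blow} converge in $C^2_{\rm loc}$ to a solution as in Lemma \ref{l:rigid}. If $i=1$, the limit satisfies $k\cdot p_0\ge a$. By the lemma, the limit of $S$ is nonnegative, and it is zero only if $B\to0$.

Two uniform statements follow by contradiction. First, $S\ge-o(1)$ as $\beta\to0$. Second, there is $c_\eta>0$ such that, for small $\beta$, $\tr B\ge\eta/2$ implies $S\ge c_\eta$. Choose $\kappa\ge1$ so that $\kappa c_\eta$ exceeds the uniform bound on $\tr B$. Then the right side of \eqref{ident} is at most $\eta/2+o(1)$, which proves \eqref{key}.
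\end{proof}

\section{Online viscous critic learning framework}
We now show that least squares finds an accurate critic from any initialization, and then apply \eqref{key} to the learning closed loop.

\subsection{Value function approximation}\label{s:design}
Let $\sigma_1,\sigma_2,\ldots\in C^2(\T)$ be linearly independent, with dense span in $W^{2,2}(\T)$. Let the extrapolation points $x^1,x^2,\ldots$ be equidistributed in $\T$. Independent uniform samples have this property almost surely. Fix a smooth, compactly supported map $\pi:\R^n\to\R^n$ with $\pi(p)=p$ for $|p|\le2M$, and put
\[
F(x,p,\vartheta)=\HH(x,\pi(p),\vartheta),\qquad \A=\beta-h\Delta .
\]
The critic is $\hat V=\sum_{j=1}^L\hat W_j\sigma_j$. Its viscous Bellman error and regressor are
\[
\delta(x,\hat W,\vartheta)=F(x,\nabla\hat V,\vartheta)-\A\hat V,\qquad \xi=\nabla_{\hat W}\delta .
\]
Write $\delta_i,\xi_i$ for their values at $(x^i,\hat W,\hat\theta)$. The update law and the controller are
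\begin{align}
\dot{\hat W}&=-\Gamma(t)\,\frac1N\sum_{i=1}^N\xi_i\delta_i,\label{law}\\
\hat u&=u\big(x,\pi(\nabla\hat V^\varrho(x)),\hat\theta\big),\qquad \hat V^\varrho=\sum_{j=1}^L\hat W_j\,(\sigma_j*\varphi_\varrho).\label{ctrl}
\end{align}
The gain $\Gamma$ is continuous and symmetric, with $\underline\Gamma I\preceq\Gamma(t)\preceq\overline\Gamma I$ for some $\overline\Gamma\ge\underline\Gamma>0$. The smoothed basis in \eqref{ctrl} can be computed in advance.

\subsection{Global convergence of the critic}\label{s:conv}
In this subsection $\beta$ is fixed, and constants may depend on it. The norm $\|\cdot\|$ is that of $L^2(\T)$ with normalized measure.

\begin{thm}\label{t:learn}
Let Assumptions \ref{a:cbf}--\ref{a:finite} hold, fix $\beta$ as in Theorem \ref{t:est}, and let $\mu\in(0,1)$. For $L$ sufficiently large and then $N$ sufficiently large, the following hold.
\begin{enumerate}
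\item[(a)] There is $\underline b>0$ such that $\Sigma:=\frac1N\sum_i\xi_i\xi_i^\top\succeq\underline b\,I$ for all $\hat W\in\R^L$ and all parameter values in $\Theta$.
\item[(b)] Every solution of \eqref{law} is bounded. There is a finite time $t_*$ after which $\|\hat V-V\|_{W^{2,2}}\le C\mu$, where $C$ is independent of $\mu$, $L$ and $N$.
\item[(c)] If $\hat\theta\equiv\theta$, then for each $\hat W(0)$ the quantities $\sup_t|\hat W(t)|$ and $\underline\Gamma\,t_*$ are bounded independently of $\Gamma$.
\end{enumerate}
The thresholds for $L$ and $N$ do not depend on $\hat W(0)$, $\Gamma$ or $\hat\theta$.
\end{thm}
\begin{proof}
The functions $F$, $F_x$, $F_p$ and $p\cdot F_p$ are bounded. Let $b_0=\sup|F_p|$.

\emph{Step 1: a uniform linear estimate.} There is $c_0>0$ such that
\begin{equation}\label{lin}
\|\A w-b\cdot\nabla w\|\ge c_0\|\A w\|
\end{equation}
for all $w\in W^{2,2}$ and all measurable $b$ with $|b|\le b_0$. Suppose not, and take $w_j,b_j$ with $\|\A w_j\|=1$ for which the left side tends to zero. Along a subsequence, $w_j\to w$ weakly in $W^{2,2}$ and strongly in $W^{1,2}$, and $b_j\to b$ weakly-$*$. Then $\A w=b\cdot\nabla w$. Elliptic regularity gives $w\in W^{2,q}$ for all finite $q$, and the maximum principle gives $w=0$. Thus $\|\A w_j\|\le o(1)+b_0\|\nabla w_j\|\to0$, a contradiction.

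Since $F(x,\nabla V)=\A V$, the mean value theorem and \eqref{lin} yield, at the true parameter,
\begin{equation}\label{err}
\|\hat V-V\|_{W^{2,2}}\le C\|\delta\| .
\end{equation}
The operator $\mathcal T_b=b\cdot\nabla\A^{-1}$ is compact on $L^2$. By \eqref{lin} and the Fredholm alternative, $I-\mathcal T_b$ and its adjoint have inverses of norm at most $1/c_0$. Also, $\mathcal T_b^*w=-\A^{-1}\dv(bw)$, so $\|\mathcal T_b^*w\|_{W^{1,2}}\le C\|w\|$.

\emph{Step 2: the gradient dominates the error.} A linear change of weights only changes the bounds on $\Gamma$ and $\Sigma$ by fixed factors. We may therefore assume that $\A\sigma_1,\ldots,\A\sigma_L$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span. By completeness and Rellich's theorem,
\[
\|(I-\Pi)w\|\le\gamma_L\|w\|_{W^{1,2}},\qquad \gamma_L\to0 .
\]
Let $E(\hat W)=\frac12\|\delta\|^2$ at the true parameter, and let $b=F_p(x,\nabla\hat V)$. Differentiation gives $|\nabla E|=\|\Pi(I-\mathcal T_b^*)\delta\|$. We have $(I-\Pi)\delta=(I-\Pi)F(\cdot,\nabla\hat V)$. Since $\A\hat V=F-\delta$,
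\[
\|F(\cdot,\nabla\hat V)\|_{W^{1,2}}\le C(1+\|\hat V\|_{W^{2,2}})\le C(1+\|\delta\|).
\]
Consequently, for all $\hat W$,
\[
|\nabla E|\ge\|(I-\mathcal T_b^*)\delta\|-\|(I-\Pi)\delta\|-\|(I-\Pi)\mathcal T_b^*\delta\|\ge c_0\|\delta\|-C\gamma_L(1+\|\delta\|).
\]
Choose $L$ so large that $|\nabla E|\ge c_0\|\delta\|/2$ whenever $\|\delta\|\ge\mu$.

\emph{Step 3: finitely many points.} Averages over $x^1,\ldots,x^N$ converge to integrals, uniformly on compact families of continuous functions. For a unit vector $e\in\R^L$ and $w=\sum_je_j\sigma_j$,
\[
|\xi\cdot e|\ge(|\A w|-b_0|\nabla w|)^+ .
\]
The right side is continuous in $(x,e)$ and does not involve $\hat W$ or $\vartheta$. It equals $|\A w-b\cdot\nabla w|$ for a suitable measurable $b$ with $|b|\le b_0$, so its norm is at least $c_0$ by \eqref{lin}. This proves (a) for large $N$.

Let $E_N=\frac1{2N}\sum_i\delta(x^i,\hat W,\theta)^2$. For large $N$, the empirical mean of $(\A\hat V)^2$ lies between $|\hat W|^2/2$ and $2|\hat W|^2$. Since $F$ and $p\cdot F_p$ are bounded,
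\[
\hat W\cdot\nabla E_N\ge\tfrac14|\hat W|^2-C,\qquad \tfrac18|\hat W|^2-C\le E_N\le2|\hat W|^2+C .
\]
Hence, outside a fixed ball of weights, $E_N>1$ and $|\nabla E_N|^2\ge cE_N$. On that ball, take $N$ so large that $|E_N-E|\le\mu^2/2$ and $|\nabla E_N-\nabla E|\le c_0\mu/4$. With Step 2 we obtain, for all $\hat W$,
\begin{equation}\label{pl}
E_N\ge\mu^2\ \Rightarrow\ |\nabla E_N|^2\ge cE_N,\qquad\quad E_N\le\mu^2\ \Rightarrow\ \|\delta\|\le2\mu .
\end{equation}

\emph{Step 4: the dynamics.} Here constants may depend on $L$ and $\mu$. The right side of \eqref{law} is locally Lipschitz in $\hat W$ and has linear growth, so solutions are global. It equals $-\Gamma(\nabla E_N+\zeta)$, where $|\zeta|\le C|\hat\theta-\theta|(1+|\hat W|)$.

If $E_N\ge\mu^2$, then $1+|\hat W|\le C\sqrt{E_N}\le C|\nabla E_N|$. Once $|\hat\theta-\theta|$ is small enough, we therefore have
\[
\dot E_N\le-c\,\underline\Gamma E_N\quad\text{whenever }E_N\ge\mu^2 .
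\]
Thus $\hat W$ enters the bounded set $\{E_N\le\mu^2\}$ in finite time and stays there. Now \eqref{pl} and \eqref{err} give (b). If $\hat\theta\equiv\theta$, then $E_N$ is nonincreasing and the last inequality holds from $t=0$. This gives (c).
\end{proof}

\begin{remark}
Part (a) is the counterpart of the rank condition assumed in \cite{source,kamalapurkar}. It also permits the least-squares gain $\dot\Gamma=\beta_\Gamma\Gamma-\Gamma\Sigma\Gamma$, with $\beta_\Gamma>0$ and $\Gamma(0)\succ0$. Indeed, $\frac d{dt}\Gamma^{-1}=-\beta_\Gamma\Gamma^{-1}+\Sigma$, and $\Sigma$ is bounded above and below.
\end{remark}

\subsection{Closed-loop analysis}
The following is our main result.

\begin{thm}\label{t:main}
Let Assumptions \ref{a:cbf} and \ref{a:finite} hold. Fix $\varepsilon>0$, the target radius $r$, and a basis and points as in Section \ref{s:design}. Choose successively $\beta$ small enough, $\varrho$ small enough, $L$ large enough and $N$ large enough. Take any initial weight, any gain $\Gamma$ as above and any signal $\hat\theta$ satisfying Assumption \ref{a:id}, all three independent of $x(0)$. Then \eqref{sys}, \eqref{law}, \eqref{ctrl} has the following properties.
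\begin{enumerate}
\item[(a)] Every trajectory from $\D_{\rm in}$ remains in $\D$.
\item[(b)] For almost every $x(0)\in\D_{\rm in}$, the arrival time $T$ is finite.
\item[(c)] There are a finite learning time $t_*$ and a finite constant $\Lambda$ such that, for all $z\ge1$,
\[
\vol\big\{x(0)\in\D_{\rm in}:\J_T>V^*(x(0))+Ct_*+z\varepsilon\big\}\le2\vol(\D)\,e^{\Lambda t_*-cz/h}.
\]
The constants $c,C$ do not depend on $\beta,\varrho,L,N,\hat W(0),\Gamma$ or $\hat\theta$.
\end{enumerate}
If $\hat\theta\equiv\theta$, then $\Lambda$ can be taken independent of $\Gamma$, and $t_*=O(1/\underline\Gamma)$.
\end{thm}
\begin{proof}
The input \eqref{ctrl} satisfies $\nu(x,\hat\theta,\hat u)\ge0$ for all weights. Hence (a) follows from Lemma \ref{l:safe}.

Put $q_0=\min_{\D_r}x^\top Qx$, $\varepsilon'=\min\{\frac12,\frac{\varepsilon}{8M}\}$ and $\eta=\varepsilon'q_0/2$. Take $\kappa$ and $\Psi$ from Theorem \ref{t:volume}. Since
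\begin{equation}\label{smooth}
\|\hat V^\varrho-V\|_{C^2}\le C_\varrho\|\hat V-V\|_{L^2}+\|V*\varphi_\varrho-V\|_{C^2},
\end{equation}
we can choose $\varrho$, and then $\mu,L,N$ in Theorem \ref{t:learn}, so that $(\nabla\hat V^\varrho,\hat\theta)$ is accurate after a finite time $t_*$. On $\D_r$ we have $\varepsilon'l\ge2\eta$. Thus \eqref{key} gives, for $t\ge t_*$,
\begin{equation}\label{diff}
(1-\varepsilon')l+\eta+\nabla\Psi\cdot\hat f\le\kappa h\dv\hat f\quad\text{a.e. on }\D_r .
\end{equation}
Before $t_*$, the left side is at most $C$, because $\pi$ is bounded. The weights are bounded, so $\hat f$ is Lipschitz in $x$ uniformly in $t$. Let $\Lambda$ bound $|\dv\hat f|$.

Cutting off $\hat f$ outside $\D$ does not affect trajectories from $\D_{\rm in}$, and it gives a bi-Lipschitz flow on $\R^n$. By Liouville's formula, its Jacobian determinant is $J_t=\exp\int_0^t\dv\hat f$ for almost every initial state. By Fubini's theorem, almost every trajectory avoids the exceptional set of \eqref{diff} at almost every time. Integrate along such a trajectory, using $V\ge0$ and $|\Psi-V|\le C\beta$. For $t\le T$ we get
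\begin{equation}\label{int}
(1-\varepsilon')\J_t+\eta t\le V(x(0))+C\beta+C_4t_*+\kappa h(\Lambda t_*+\log J_t).
\end{equation}
The flow is injective and maps $\D_{\rm in}$ into $\D$. Therefore
\begin{equation}\label{area}
\int_{\D_{\rm in}}J_t\,dx\le\vol(\D)\quad\text{for every }t .
\end{equation}

On $\{T=\infty\}$, inequality \eqref{int} makes $J_t$ tend to infinity uniformly. By \eqref{area}, this set is null. This proves (b).

For (c), let $\mathcal E_j$ be the set of initial states with $j\beta\le T<(j+1)\beta$ and $\J_T>V^*+2C_4t_*+z\varepsilon$. Since $l$ is bounded and $V\le V^*+C\beta$, on $\mathcal E_j$ we have
\[
\J_{j\beta}\ge V(x(0))-C\beta+2C_4t_*+z\varepsilon .
\]
Insert this into \eqref{int} at $t=j\beta$. For small $\beta$,
\[
\kappa h(\Lambda t_*+\log J_{j\beta})\ge\frac{z\varepsilon}2-\varepsilon'M-C\beta+\eta j\beta\ge\frac{z\varepsilon}4+\eta j\beta .
\]
By \eqref{area},
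\[
\vol(\mathcal E_j)\le\vol(\D)\exp\Big(\Lambda t_*-\frac{z\varepsilon}{4\kappa h}-\frac{\eta j}{\kappa\beta^3}\Big).
\]
For small $\beta$, the geometric series in $j\ge0$ has sum at most $2$. This proves (c) with $c=\varepsilon/(4\kappa)$. The last assertion follows from Theorem \ref{t:learn}(c).
\end{proof}

\begin{corollary}
In addition to the hypotheses of Theorem \ref{t:main}, suppose that a known linear feedback makes the origin of \eqref{sys} locally exponentially stable. Take $r$ small and switch to that feedback at time $T$. Then all trajectories from $\D_{\rm in}$ are safe, almost all converge to the origin, and (c) holds for the infinite-horizon cost $\J_\infty$ with $z\varepsilon$ replaced by $(z+1)\varepsilon$.
\end{corollary}
\begin{proof}
After the switch, $|x(t)|\le C_0re^{-c_2(t-T)}$ with $C_0,c_2>0$ independent of $r$. For small $r$, the state stays in $\D$ and the remaining cost, which is $O(r^2)$, is at most $\varepsilon$.
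\end{proof}

\begin{remark}
The null set in (b) reflects a real obstruction. Consider a planar single integrator whose data, including $\chi$, are symmetric about a line through the origin and an obstacle. Then $V$ is symmetric, since the solution of \eqref{visc} is unique. The line is invariant under the feedback generated by $\nabla V$, so the points of the line behind the obstacle never arrive.
\end{remark}

\begin{remark}
Theorem \ref{t:main} fixes the signal $\hat\theta$, whereas an identifier produces a signal that depends on the trajectory. Part (b) persists when the identifier has only countably many possible outputs, because a countable union of null sets is null. For example, the filtered variables of \cite{source} satisfy $\Psi_f=\Omega_f\theta$. One can hold a prior estimate until the first integer time at which $\Omega_f$ is invertible, and then set $\hat\theta=\Omega_f^{-1}\Psi_f=\theta$. Almost every initial state for which this occurs, and which satisfies the margin $s(x(0))\ge s_0$, reaches the target. The next section allows arbitrary dependence on the trajectory.
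\end{remark}

\section{Self-triggered implementation}\label{s:sampled}
A held input need not depend continuously on the sampled state, and this freedom removes the exceptional set. At a triggering instant $t_j$, with $t_0=0$ and $\breve x_j=x(t_j)$, use the current weights to compute
\begin{equation}\label{prox}
y_j\in\operatorname*{argmin}_{y\in\R^n}\Big\{\hat V^\varrho(y)+\frac{|y-\breve x_j|^2}{2\beta}\Big\},\qquad
u_j=u\big(\breve x_j,\pi(\nabla\hat V^\varrho(y_j)),\hat\theta(t_j)\big).
\end{equation}
Here the critic is extended periodically. The input $u_j$ and the estimate are held on $[t_j,t_{j+1})$, while the weights follow \eqref{law}.

\begin{thm}\label{t:sampled}
Let Assumptions \ref{a:cbf} and \ref{a:finite} hold with $\varpi_0>0$, and let $\varepsilon>0$. Choose successively $\beta$ small enough, any $d\in(0,\beta^2]$, $\varrho$ small enough, $L$ large enough and $N$ large enough. Use any triggering rule with $d\le t_{j+1}-t_j\le\beta^2$, any initial weight and any identifier. Consider a run in which the held estimate satisfies Assumption \ref{a:id} and $s(x(0))\ge s_0$. Then the state remains in $\D$, the time $T$ is finite, and
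\[
\J_T\le V^*(x(0))+Ct_*+\varepsilon,
\]
where $t_*<\infty$ is the learning time of that run.
\end{thm}
\begin{proof}
The inputs are bounded, so $|x(t)-\breve x_j|\le C\beta^2$ during a hold. Hence $\nu(x(t),\hat\theta(t_j),u_j)\ge-C\beta^2\ge-\varpi_0$, and Lemma \ref{l:safe} gives safety.

By Theorem \ref{t:learn} and \eqref{smooth}, we can arrange that $\|\hat V^\varrho-V\|_{C^2}\le\beta d$ and $|\hat\theta-\theta|\le\beta$ after a finite time $t_*$. Put
\[
U(x)=\min_y\{V(y)+|y-x|^2/(2\beta)\}.
\]
This function is $M$-Lipschitz and satisfies $0\le U\le V$.

Let $t_*\le t_j<T$, so that $\breve x_j\in\D_r$, and put $d_j=t_{j+1}-t_j$. Minimality in \eqref{prox} gives
\[
p_j:=\nabla\hat V^\varrho(y_j)=(\breve x_j-y_j)/\beta,\qquad \nabla^2\hat V^\varrho(y_j)\succeq-I/\beta .
\]
Thus $|p_j|\le2M$ and $|\breve x_j-y_j|\le2M\beta$. By \eqref{visc}, $\HH(y_j,\nabla V(y_j))\le\beta M+Ch/\beta$. Lipschitz continuity then yields
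\[
l(\breve x_j,u_j)+p_j\cdot\big(\omega(\breve x_j)\theta+\rho(\breve x_j)u_j\big)\le C\beta .
\]
Using $y_j$ as a competitor in the definition of $U(\breve x_{j+1})$ gives
\[
U(\breve x_{j+1})\le U(\breve x_j)+2\beta d+p_j\cdot(\breve x_{j+1}-\breve x_j)+Cd_j^2/\beta .
\]
Since $d\le d_j\le\beta^2$, the last two inequalities imply
\[
\int_{t_j}^{t_{j+1}}l\,dt\le U(\breve x_j)-U(\breve x_{j+1})+C\beta d_j .
\]
On this interval $l\ge q_0/2$, so the last term is at most $C\beta\int_{t_j}^{t_{j+1}}l\,dt$.

Now sum over $j$. The initial part of the run lasts at most $t_*+\beta^2$, and it changes the cost and $U$ by at most $C(t_*+\beta^2)$. Since $0\le U\le V\le M$, we obtain $\J_T\le V(x(0))+C\beta+Ct_*$. Theorem \ref{t:est} gives the stated bound for small $\beta$. Finally, $T<\infty$ because $l\ge q_0$ before time $T$.
\end{proof}

\section{Conclusion and future work}
For a compact safe set with one strictly feasible barrier constraint, finite optimal cost and a convergent parameter estimate suffice for safety-embedded critic learning with a viscous Bellman error. The viscosity has two roles. It makes the linearized Bellman operator uniformly invertible, which gives the rank condition and global learning. It also ties the remaining Bellman error to volume expansion, which confines deadlock to a null set.

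The guarantees are relative to the RCBF-constrained value $V^*$. The design thresholds depend on the problem data, including $\theta$, and come from compactness arguments, so no complexity bound is claimed. The critic is global and is trained on points that fill a box. The state-following kernels and the unbounded safe sets used in the simulations of \cite{source} are therefore not covered. Explicit thresholds and several simultaneous barrier constraints are natural next steps. The latter needs a new argument, because Lemma \ref{l:rigid} uses the fact that the constraint is active on a half-space of gradients.

\end{document}
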